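# Low-Dimensional Sections of Submodular Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search in a submodular polyhedron determines its intersection with a line. This paper asks which convex sets arise when the line is replaced by an affine subspace of fixed dimension $d$, and how large the ground set must be. We show that every convex body in $[-1,1]^2$ is within distance $\varepsilon$ of a section of a submodular polyhedron on $\varepsilon^{-o(1)}$ elements. For $d\ge3$ this fails, and some bodies in $[-1,1]^d$ need $\Omega(\varepsilon^{-1/8})$ elements. For a fixed, sufficiently smooth body of positive curvature, in any dimension, a number of elements polylogarithmic in $1/\varepsilon$ suffices.

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbf R$ be a *submodular function* with $f(\emptyset)=0$, so that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. Its *submodular polyhedron* is
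$$\mathbf P(f)=\{\,y\in\mathbf R^V \mid y(X)\le f(X)\ (\forall X\subseteq V)\,\}.$$
Nagano [10] gave a strongly polynomial algorithm for finding the point where a ray leaves $\mathbf P(f)$. Goemans, Gupta and Jaillet [6] later showed that the Newton method does so in $\mathrm O(n^2)$ iterations, and Gupta and Zhu [7] gave a faster weakly polynomial algorithm.

For $y_0\in\mathbf R^V$ and a linear map $A:\mathbf R^d\to\mathbf R^V$, we call
$$S=\{\,x\in\mathbf R^d\mid y_0+Ax\in\mathbf P(f)\,\}$$
a *section of size $n$*. Line search is the case $d=1$, where $S$ is an interval. Hartvigsen [8] studied optimization at the other extreme, where the subspace has fixed codimension. For $d\ge2$ a section has a shape, and one may ask how far submodularity restricts it. We consider the following problem.

**Problem Approximation by Sections**

Instance: A convex body $C\subseteq[-1,1]^d$ and a number $\varepsilon>0$.

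Task: Find the least size of a section within Hausdorff distance $\varepsilon$ of $C$.

A polytope with $n$ facets is a section of size $n$ with $f$ modular. Hence size $\mathrm O(\varepsilon^{-(d-1)/2})$ always suffices, by Dudley's theorem [4]. The answer for general submodular functions depends on both dimension and smoothness.

- If the support function of $C$ is of class $C^3$ away from the origin, with Hessian of rank $d-1$, then size $\mathrm O(\log^{2d+2}(1/\varepsilon))$ suffices. The constant depends on $C$ (Theorem 3.2).
- If $d=2$, then size $2^{\mathrm O(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})}$ suffices for every $C$ (Theorem 4.4). Moreover, every polygon given by inequalities $kx_1\pm x_2\le c$ with $b$-bit integers $k,c$ is *exactly* a section of size $2^{\mathrm O(\sqrt{b\log b})}$ (Theorem 4.3).
- If $d\ge3$, then size $\Omega(\varepsilon^{-1/8})$ is necessary in the worst case. If $f$ must be a cut function, then size $\Omega(\varepsilon^{-1/6})$ is necessary already for $d=2$ (Theorem 5.2).

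These bounds are not shown to be tight. For $d=2$, the only lower bound we have is $\Omega(\log(1/\varepsilon))$, which follows by counting edges. We leave open whether polylogarithmic size suffices for all planar bodies.

Let us compare these results with earlier work. The Newton method in [10] operates on the function $h(t)=\min_X\{f(X)-ta(X)\}$. Inside any box, the region below the graph of $h$ is a planar section (Lemma 2.1). Carstensen [2] showed that $h$ can have exponentially many linear pieces, even for parametric minimum cut. This gives particular sections with many edges, whereas our problem prescribes the shape.

Ben-Tal and Nemirovski [1] approximated the disc by a projection of a polyhedron with $\mathrm O(\log(1/\varepsilon))$ facets. Linear formulations cannot compress arbitrary polygons in this way. Fiorini, Rothvoß and Tiwary [5] showed that some $m$-gons with vertices among the points $(i,i^2)$, $1\le i\le2m$, need $\Omega(\sqrt{m/\log m})$ inequalities in every extended formulation. By Theorem 4.3, these same polygons are sections of size $m^{o(1)}$, with no projection. Rothvoß [11] proved that some matroid polytopes have no polynomial-size extended formulation. Our result shows a superpolynomial gap between submodular and linear descriptions already in the plane.

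Section 2 sets up the tools. Section 3 treats smooth bodies by an explicit formula. Section 4 gives the recursive construction for arbitrary planar bodies, and Section 5 proves the lower bounds.

## 2 Preliminaries

Logarithms are to base 2, and $[\,\cdot\,]$ denotes the indicator of a condition.

Let $\mathcal Z$ be a finite product of finite chains. A *step* is a pair of consecutive elements in one of the chains. We identify $Z\in\mathcal Z$ with the set of steps below it, so that $\mathcal Z$ is closed under union and intersection. A function on $\mathcal Z$ is submodular if and only if its second difference is nonpositive along every two steps from different chains (Topkis [13]). In particular, a function of one coordinate is modular.

A *block* is a triple $(\mathcal Z,w,g)$, where $g:\mathcal Z\to\mathbf R$ is submodular and $w(Z)=w_0+\sum_{u\in Z}w_u$ with $w_0,w_u\in\mathbf R^d$. It stands for the inequalities
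$$\langle w(Z),x\rangle\le g(Z)\qquad(Z\in\mathcal Z).\tag{1}$$

**Lemma 2.1** *Given blocks with $m_1,\dots,m_p$ steps, the points of a box $D\subseteq\mathbf R^d$ that satisfy all their inequalities form a section of size $2d+\sum_i(m_i+1)$.*

**Proof** Consider one block, with set of steps $U$. We extend $g$ to $2^U$ in the standard way (see [12]). For $X\subseteq U$, let $\overline X$ be the least member of $\mathcal Z$ containing $X$. Choose $M$ so large that $g(Z)+M|Z|$ is nondecreasing and $|\langle w_u,x\rangle|\le M$ for all $u\in U$ and $x\in D$. Since $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$, the function
$$f_0(X)=g(\overline X)+M|\overline X|-M|X|$$
is submodular.

Add an element $v_0$. Put $f(\emptyset)=0$ and $f(X)=f_0(X\cap U)+M'[v_0\notin X]$ for $X\ne\emptyset$. For large $M'$, this function arises from a submodular function by lowering its value at $\emptyset$, so it is submodular.

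Put $(Ax)(v_0)=\langle w_0,x\rangle$ and $(Ax)(u)=\langle w_u,x\rangle$. The constraints $(Ax)(X)\le f(X)$ with $X=Z\cup\{v_0\}$ and $Z\in\mathcal Z$ are exactly (1). On $D$ they imply the other constraints with $v_0\in X$, by the choice of $M$. The constraints with $v_0\notin X$ hold throughout $D$ when $M'$ is large.

Finally, take the direct sum of these functions over all blocks, together with a modular function on $2d$ elements that describes $D$. □

Let $\sigma(v)=\max_{x\in C}\langle v,x\rangle$ be the support function of $C$. A block is *valid* for $C$ if $g(Z)\ge\sigma(w(Z))$ for all $Z$. It *attains* $v$ if $w(Z)=v$ and $g(Z)=\sigma(v)$ for some $Z$.

**Lemma 2.2** *Let $C\subseteq D=[-1,1]^d$, and let $S$ be the section defined by $D$ and some valid blocks. Suppose that every boundary point of $D$ is within distance $\eta$ of an attained vector. Then $C\subseteq S$, and their Hausdorff distance is at most $2\sqrt d\,\eta$.*

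**Proof** Validity gives $C\subseteq S$. For $x\in S$, the function $v\mapsto\langle v,x\rangle-\sigma(v)$ is $2\sqrt d$-Lipschitz and is nonpositive at attained vectors. It is therefore at most $2\sqrt d\,\eta$ on the boundary of $D$, and by homogeneity also on the unit sphere. □

All our blocks use two copies of a number written in a radix $B$. For $M<B$, let $\mathcal Z(L,M)$ be the set of pairs $(z,z')$ with $z,z'\in\{0,\dots,M\}^L$. The coordinates of $z$ have the usual order, and those of $z'$ have the *reverse* order. There are $2LM$ steps. We write
$$y=\sum_{l=1}^L z_lB^{l-1},\qquad y'=\sum_{l=1}^L z'_lB^{l-1},\qquad k=\frac{y+y'}2 .\tag{2}$$
A step in position $l$ increases $y$ or decreases $y'$ by $B^{l-1}$, which we call its *weight*. The function $k$ is modular. Duplicating variables and reversing one copy is the device of roof duality; see Kolmogorov [9].

## 3 A direct construction for smooth bodies

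In this section we correct a nearly quadratic function by a quadratic form in $z-z'$. The correction is nonnegative provided that the largest digits are forbidden.

Let $e=d-1\ge1$ and $L\ge2$. Put
$$B=8L^2+1,\qquad M=8L^2-8L,\qquad N=B^L,\qquad \delta=\frac1{8eL^2}.$$
On $\mathcal Z(L,M)^e$, formula (2) defines a vector $k\in[0,N]^e$.

**Lemma 3.1** *Let $F$ be a $C^2$ function on $[0,N]^e$ whose Hessian is everywhere within $\delta$ of the identity, entry by entry. Then there is a submodular function $g$ on $\mathcal Z(L,M)^e$ such that $g\ge F(k)$, with equality whenever $z=z'$.*

**Proof** Let $\rho_{il}=(z_{il}-z'_{il})B^{l-1}$ for $1\le i\le e$ and $1\le l\le L$. Define
$$q_i=2\sum_l\rho_{il}^2-\Big(\sum_l\rho_{il}\Big)^2,\qquad E=\frac18\Big(\sum_iq_i-\delta\Big(\sum_{i,l}\rho_{il}\Big)^2\Big),\qquad g=F(k)+E.$$

A step of weight $\omega$ increases one $\rho_{il}$ by $\omega$ and changes $k_i$ by $\pm\omega/2$. Take two steps from different chains, with weights $\omega$ and $\omega'$. Their second differences, divided by $\omega\omega'/4$, are as follows.

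| The two steps have | $F(k)$ | $E$ |
|---|---|---|
| the same $i$ and the same $l$ | $\le-(1-\delta)$ | $1-\delta$ |
| the same $i$ and different $l$ | $\le1+\delta$ | $-(1+\delta)$ |
| different $i$ | $\le\delta$ | $-\delta$ |

In the first row, one step belongs to $z_{il}$ and the other to $z'_{il}$, so they move $k_i$ in opposite directions. Every row has nonpositive sum, and hence $g$ is submodular.

Clearly $E=0$ when $z=z'$. It remains to show that $E\ge0$. Fix $i$ such that some $\rho_{il}$ is nonzero, and let $l$ be the highest such position. Put $R=B^{l-1}$, $r=|\rho_{il}|\ge R$ and $s=\sum_{l'<l}|\rho_{il'}|$. Then
$$s\le \frac{MR}{B-1}=\Big(1-\frac1L\Big)R.$$
Positions below $l-1$ contribute at most $R/B$ to $s$, so $\sum_{l'<l}\rho_{il'}^2\ge s^2-2sR/B$. It follows that
$$q_i\ge(r-s)^2-\frac{4sR}B\ge\Big(\frac1{L^2}-\frac4B\Big)r^2\ge\frac{r^2}{2L^2}\ge\frac1{8L^2}\Big(\sum_{l'}\rho_{il'}\Big)^2 .$$
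Summing over $i$ and applying the Cauchy–Schwarz inequality gives $E\ge0$. □

**Theorem 3.2** *Let $d\ge2$, and let $C\subseteq[-1,1]^d$ be a convex body. Suppose that on $\mathbf R^d\setminus\{\mathbf 0\}$ its support function is of class $C^3$ and has Hessian of rank $d-1$. Then, for $0<\varepsilon\le1/2$, there is a section of size $\mathrm O(\log^{2d+2}(1/\varepsilon))$ within distance $\varepsilon$ of $C$. The constant depends on $C$.*

**Proof** All constants below may depend on $C$. Let $L\ge2$ be least with $N\ge c_1/\varepsilon$, where $c_1$ is a large constant. Then $L$ and $\log N$ are both $\mathrm O(\log(1/\varepsilon))$.

We first make up for the forbidden digits. Let $\Gamma\subseteq\{0,\dots,N-1\}^e$ consist of the points whose digits are all at most $M$. For a uniformly random $a\in\{-N,\dots,N-1\}^e$, the translate $a+\Gamma$ contains any given point of $\{0,\dots,N-1\}^e$ with probability
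$$\frac{|\Gamma|}{(2N)^e}\ge\Big(\frac{(1-1/L)^L}2\Big)^e\ge8^{-e}.$$
Hence $\mathrm O(\log N)$ such translates cover $\{0,\dots,N-1\}^e$.

The $2d$ facets of the cube are treated alike, so consider the vectors $(v,1)$ with $v\in[-1,1]^e$. The Hessian $H(v)$ of $v\mapsto\sigma(v,1)$ is positive definite, because the Hessian of $\sigma$ has the radial direction as its kernel. For $v\in[-1,1]^e$, put
$$\varphi(\xi)=v+rH(v)^{-1/2}\Big(\frac\xi N-\frac12\mathbf 1\Big),\qquad F(\xi)=\frac{N^2}{r^2}\,\sigma(\varphi(\xi),1),$$
where $r=c_2\delta$. Since $H$ is Lipschitz on compact sets, a small constant $c_2$ makes the Hessian of $F$ entrywise within $\delta$ of the identity on $[-N,2N]^e$.

For each of the translates above, apply Lemma 3.1 to $F(a+\cdot)$. Multiply the resulting $g$ by $r^2/N^2$, and take $w=(\varphi(a+k),1)$. These blocks are valid, and together they attain $(\varphi(\xi),1)$ for every $\xi\in\{0,\dots,N-1\}^e$.

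The set $\varphi([0,N]^e)$ contains a ball of radius $\Omega(\delta)$ about $v$. Thus $\mathrm O(L^{2e})$ choices of $v$ cover $[-1,1]^e$, and the attained vectors are $\mathrm O(1/N)$-dense in the facet. By Lemmas 2.1 and 2.2, we obtain a section within distance $\varepsilon$ of $C$. Its size is $\mathrm O(L^{2e}\cdot\log N\cdot L^3)=\mathrm O(\log^{2d+2}(1/\varepsilon))$. □

## 4 A recursive construction for planar bodies

An arbitrary planar body may have corners and flat stretches at many scales, so a fixed quadratic correction is not available. We instead let the leading digits select which submodular function acts on the remaining digits. This creates errors when the two leading digits disagree, and the convexity of the body pays for those errors.

### Framework

Let $F:\mathbf R\to\mathbf R$ be convex and piecewise linear, with all breakpoints at integers. Let $\Delta(p)$ denote the jump of its slope at $p$. We assume, for some $\delta>0$ and some integer $\beta\ge1$, that
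$$\Delta(p)\ge\delta\ \text{ at every breakpoint } p,\qquad\sum_p\Delta(p)<2^\beta\delta.\tag{3}$$
For $x\le x'$ we have
$$\frac{F(x)+F(x')}2-F\Big(\frac{x+x'}2\Big)=\frac12\sum_{x<p<x'}\Delta(p)\min\{p-x,\,x'-p\}.\tag{4}$$
Indeed, both sides are linear in $F$, and the identity holds for affine functions and for $\max\{0,\cdot-p\}$.

Fix an integer $B\ge552$, and write $\mathcal Z_l=\mathcal Z(l,B-1)$. A *cell of order $l$* is an interval $I=[a,a+B^l-1]$ with $a\in\mathbf Z$. Let $T(I)$ be the sum of the jumps in the interior of $I$. Let $\ell_I$ be the affine function that agrees with $F$ at the ends of $I$, taken constant if $l=0$.

For a function $g$ on a product of chains, let $m_u(g)$ be the largest absolute change of $g$ along the step $u$. We use the norm
$$\|g\|=\max|g|+\sum_um_u(g).$$
We call $g:\mathcal Z_l\to\mathbf R$ *admissible for $I$* if it is submodular and
$$g\ge F(a+k),\qquad\|g-\ell_I(a+k)\|\le3\,T(I)B^l.\tag{5}$$
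It *touches* an integer $p\in I$ if $a+k=p$ and $g=F(p)$ at some point of $\mathcal Z_l$. Our aim is to touch every integer of $I$ with few admissible functions.

### Switching a function on

Write a point of $\mathcal Z_l$ as $(j,j',Z)$, where $j=z_l$ and $j'=z'_l$ are the leading digits and $Z\in\mathcal Z_{l-1}$. We say that $i$ lies *between* $j$ and $j'$ if $\min\{j,j'\}\le i\le\max\{j,j'\}$.

**Lemma 4.1** *Let $g$ be submodular on $\mathcal Z_{l-1}$ with $\|g\|\le G$, and let $0\le i<B$. There is a submodular function $\gamma$ on $\mathcal Z_l$ such that*

(a) *$\gamma(i,i,Z)=g(Z)$;*

(b) *$\gamma(j,j',Z)=0$ unless $i$ lies between $j$ and $j'$;*

(c) *$|\gamma|\le6G$ and $\|\gamma\|\le56G$.*

**Proof** Put $m(Z)=\sum_{u\in Z}m_u(g)$ and $s=\operatorname{sgn}(j-i)+\operatorname{sgn}(i-j')$. Both summands of $s$ are nondecreasing on $\mathcal Z_l$. Define
$$\gamma(j,j',Z)=[j=j'=i]\,g(Z)-s\,m(Z)-Gs^2.$$
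Properties (a) and (b) are immediate. For submodularity there are three kinds of pairs of steps to check.

1. *Two steps of $Z$.* Only the first term contributes, and $g$ is submodular.
2. *A leading step and a step $u$ of $Z$.* The third term contributes nothing, and the second contributes at most $0$. The first contributes only if the leading step enters or leaves $(i,i)$, and then at most $m_u(g)$. In that case $s$ increases by 1, so the second term contributes $-m_u(g)$.
3. *A step of $j$ and a step of $j'$.* The second term contributes nothing, and the third contributes at most $0$. The first contributes only if $(i,i)$ is a corner of the square, and then at most $G$. In that case both summands of $s$ increase by 1, so the third term contributes $-2G$.

Since $|s|\le2$ and $0\le m(Z)\le G$, we have $|\gamma|\le6G$. At most four leading steps change $\gamma$, each by at most $12G$. A step $u$ of $Z$ changes it by at most $2m_u(g)$. Hence $\|\gamma\|\le6G+48G+2G$. □

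### The recursion

**Lemma 4.2** *Let $Q=40\beta+1$. For every cell $I$ of order $l\ge1$, there is a list of $Q^{l-1}$ admissible functions that together touch all integers of $I$.*

**Proof** We use induction on $l$, and allow repetitions in the lists. After translating the variable and subtracting an affine function from $F$, we may assume that $a=0$ and $\ell_I=0$. Put $T=T(I)$ and $R=B^{l-1}$. The slopes of $F$ on $I$ now lie in $[-T,T]$.

The *children* of $I$ are the cells $I_i=[iR,iR+R-1]$ for $0\le i<B$. Let $\bar F\ge F$ be the piecewise linear interpolant of $F$ at the ends of the children. With $y,y'$ the numbers (2) associated with $Z$, define
$$\Phi(j,j',Z)=\tfrac12\big(\bar F(j'R+y)+\bar F(jR+y')\big).\tag{6}$$
Here each leading digit is paired with the lower digits of the *other* copy. The two arguments of $\bar F$ still have mean $k$, so $\Phi\ge F(k)$.

The function $\bar F$ is affine on each child, with slopes nondecreasing from child to child. The only possibly nonzero second differences of $\Phi$ therefore pair $j'$ with a digit of $y$, or $j$ with a digit of $y'$. They are nonpositive because $z'$ carries the reverse order. Thus $\Phi$ is submodular.

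We have $|\Phi|\le TBR$. A step of weight $\omega$ changes $\Phi$ by at most $T\omega/2$, and the weights of all steps add up to less than $2BR$. Hence
$$\|\Phi\|\le2TBR.\tag{7}$$
So $\Phi$ is admissible. It touches every integer in a child with $T(I_i)=0$, which settles the case $l=1$.

Now let $l\ge2$. By (3), every remaining child satisfies $\tau/2\le T(I_i)<\tau$ for a unique $\tau\in\{2\delta,4\delta,\dots,2^\beta\delta\}$, which we call its *type*. Number the children of each type from left to right, and divide them into 40 classes according to their numbers modulo 40. This gives at most $40\beta$ nonempty classes.

Fix such a class $J$, regarded as a set of indices, and let $\tau$ be its type. Also fix one of the $Q^{l-2}$ positions in the lists of the children. For $i\in J$, let $g_i$ be the function in that position of the list for $I_i$. Put $G=3\tau R$. By (5), the submodular function
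$$g_i(Z)-\ell_{I_i}\Big(iR+\frac{y+y'}2\Big)$$
has norm at most $G$. Let $\gamma_i$ be obtained from it by Lemma 4.1, and set
$$g=\Phi+\sum_{i\in J}\gamma_i+6G\big([j\notin J]+[j'\notin J]\big).\tag{8}$$
The last term, which we call the *penalty*, is modular. Hence $g$ is submodular. We verify the two conditions in (5).

*The norm.* The penalty is at most $12G$, and it changes by $6G$ along at most $4|J|$ steps. Its norm is thus at most $36G|J|$. The children are disjoint, so $\tau|J|\le2T$. By (7) and Lemma 4.1(c),
$$\|g\|\le2TBR+92G|J|\le2TBR+552TR\le3TBR.$$

*The inequality $g\ge F(k)$.* If $j=j'\in J$, then $g(j,j,Z)=g_j(Z)$, and the inequality holds by induction. In every other case, let $r$ be the number of members of $J$ between $j$ and $j'$. By Lemma 4.1, the sum of the $\gamma_i$ is at least $-6Gr$.

If $r\le1$, then $j$ or $j'$ lies outside $J$. The penalty is at least $6G$, so $g\ge\Phi\ge F(k)$.

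If $r\ge2$, number the children of type $\tau$ as $0,1,\dots,40(r-1)$, from the first to the last of these $r$ members. Consider those numbered from $10$ to $40(r-1)-10$. There are $40(r-1)-19\ge10r$ of them. Each lies between the two arguments of $\bar F$ in (6), at distance at least $9R$ from both, and contains jumps of total size at least $\tau/2$. By (4),
$$\Phi-F(k)\ge\frac12\cdot10r\cdot\frac\tau2\cdot9R\ge18\,\tau Rr=6Gr.$$
Again $g\ge F(k)$.

Thus $g$ is admissible, and it touches every integer touched by some $g_i$ with $i\in J$. Taking $\Phi$ together with all classes and all list positions gives at most $1+40\beta Q^{l-2}\le Q^{l-1}$ functions. They touch every integer of $I$. □

### Size

Suppose that we must touch $K\ge2$ consecutive integers. Choose
$$L=\Big\lceil\sqrt{\log K/\log Q}\,\Big\rceil,\qquad B=\max\{552,\lceil K^{1/L}\rceil\}.$$
The integers fit in one cell of order $L$. Both $Q^{L-1}$ and $K^{1/L}$ are at most $2^{\sqrt{\log K\log Q}}$. As blocks in Lemma 2.1, the functions of Lemma 4.2 therefore use at most
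$$2LB\,Q^{L-1}=2^{\mathrm O(\sqrt{\log K\log Q})}\tag{9}$$
elements. This yields our two main theorems.

**Theorem 4.3** *Let $b\ge2$. Let $C$ be a bounded polygon with nonempty interior, defined by inequalities $kx_1\pm x_2\le c$, where the $k$ and $c$ are integers of absolute value at most $2^b$. Then $C$ is a section of size $2^{\mathrm O(\sqrt{b\log b})}$.*

**Proof** Let $F(k)=\sigma(k,1)$. Its breakpoints correspond to edges of $C$, so they are integers. Its slopes are first coordinates of vertices of $C$. These are fractions whose numerators and denominators have absolute value at most $2^{b+1}$. Hence (3) holds with $\delta=2^{-2b-2}$ and $\beta=3b+5$.

Apply Lemma 4.2 to a cell starting at $a=-2^b$, with $K=2^{b+1}+1$, and take $w=(a+k,1)$. The resulting blocks are valid and attain $(p,1)$ for all integers $|p|\le2^b$. Do the same for $\sigma(k,-1)$. All inequalities of these blocks hold on $C$, and they imply the defining inequalities of $C$. Lemma 2.1, with a box containing $C$, and the bound (9) complete the proof. □

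**Theorem 4.4** *For every convex body $C\subseteq[-1,1]^2$ and every $0<\varepsilon\le1/4$, there is a section of size*
$$2^{\mathrm O(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})}$$
*that contains $C$ and is within distance $\varepsilon$ of it. The constant is absolute.*

**Proof** Let $N=\lceil5/\varepsilon\rceil$, and divide $[-1,1]^2$ into grid squares of side $1/N$. Let $C'$ be the convex hull of the squares that meet $C$, and let $\sigma'$ be its support function. Then $C'$ contains $C$ and is within distance $\sqrt2/N$ of it.

For $p\in\mathbf Z$, put $F(p)=N^2\sigma'(p/N,1)$, and interpolate linearly. These values form a convex sequence of integers, with consecutive differences in $[-N,N]$. Thus (3) holds with $\delta=1$ and $\beta=\mathrm O(\log N)$. By convexity, $F(k)\ge N^2\sigma'(k/N,1)$ for all real $k$.

Apply Lemma 4.2 with $a=-N$ and $K=2N+1$. Divide the functions by $N^2$ and take $w=((a+k)/N,1)$. These blocks are valid for $C'$ and attain $(p/N,1)$ for all integers $|p|\le N$. Repeat this for the other three sides of the square.

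By Lemma 2.2, the resulting section contains $C'$ and is within distance $2\sqrt2/N$ of it. Its distance from $C$ is at most $3\sqrt2/N\le\varepsilon$, and (9) bounds its size. □

## 5 Lower bounds

We now show that Theorem 4.4 has no analogue in three dimensions. The reason is that a submodular polyhedron, seen from one of its points, agrees with the polyhedron of a cut function up to a polynomial dilation. Dilating a cone about its apex does not change it.

The following lemma is due to Devanur, Dughmi, Schwartz, Sharma and Singh [3]. We include their argument, with an extra vertex $o\notin V$ to allow $f(V)>0$.

**Lemma 5.1** *Let $f$ be a nonnegative submodular function with $f(\emptyset)=0$. For $u\in V$ and $v\in(V\cup\{o\})\setminus\{u\}$, put $c(u,v)=\min\{f(X)\mid X\subseteq V,\ u\in X,\ v\notin X\}$. Then*
$$\kappa(X)=\sum_{u\in X}\ \sum_{v\in(V\cup\{o\})\setminus X}c(u,v)$$
*satisfies $f\le\kappa\le n^2f$.*

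**Proof** The sum has at most $n^2$ terms, each at most $f(X)$. For the other inequality, let $X_{uv}$ attain $c(u,v)$. Then $X=\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}$. A nonnegative submodular function is subadditive under both union and intersection, so $f(X)\le\kappa(X)$. □

By a *cut function* we mean a function $X\mapsto\sum_{u\in X,\,v\in V\setminus X}c(u,v)$ with $c\ge0$.

**Theorem 5.2** *Let $n\ge1$.*

(a) *Some convex body in $[-1,1]^2$ has distance at least $2^{-11}n^{-6}$ from every section of size at most $n$ defined by a cut function.*

(b) *For each $d\ge3$, some convex body in $[-1,1]^d$ has distance more than $2^{-16}n^{-8}$ from every section of size at most $n$.*

**Proof** Like the bounds in [5, 11], this one is proved by counting. Adding dummy elements, we may assume that the size is exactly $n$. Put $m=64n^3$.

A family of $H$ linear forms in $W$ real variables has at most $\sum_{i\le W}2^i\binom Hi\le(2H+1)^W$ sign patterns. For $H=m2^n$ and $W\le4n^2$,
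$$W\log(2H+1)\le4n^2(n+8+3\log n)\le48n^3<m.\tag{10}$$
Such a family therefore has fewer than $2^m$ sign patterns.

Let $v_1,\dots,v_m$ be equally spaced on the unit circle, and put
$$\eta=\tfrac14\big(1-\cos(2\pi/m)\big)\ge2/m^2=2^{-11}n^{-6},\qquad q_j=(1-\eta)v_j.$$
For $J\subseteq\{1,\dots,m\}$, define
$$K_J=\{\,x\in\mathbf R^2\mid |x|\le1,\ \langle x,v_j\rangle\le1-2\eta\ (\forall j\notin J)\,\}.$$
If $j\in J$, then $K_J$ contains the disc of radius $\eta$ about $q_j$, because $\langle q_j,v_i\rangle\le1-4\eta$ for $i\ne j$. If $j\notin J$, then $q_j$ has distance at least $\eta$ from $K_J$.

We also use a consequence of the separation theorem. If a body contains a ball of radius $r$, then every closed convex set at Hausdorff distance less than $r$ from the body contains the center of that ball.

(a) Suppose that a section $S$ has distance less than $\eta$ from $K_J$. Then $q_j\in S$ if and only if $j\in J$. When $f$ is a cut function, these memberships are determined by the signs of the $m2^n$ expressions $f(X)-(y_0+Aq_j)(X)$. These are linear forms in the at most $4n^2$ entries of $(c,y_0,A)$. By (10), some $J$ does not occur.

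(b) Let
$$C_J=\{(tx,t)\mid x\in K_J,\ 0\le t\le1\}\times[-1,1]^{d-3},\qquad r_j=(q_j/2,\,1/2,\,\mathbf 0).$$
Suppose that a section $S$ is within distance $\varepsilon=2^{-16}n^{-8}$ of $C_J$. Choose $p\in S$ with $|p|\le\varepsilon$, and replace $f$ by $f-y_0-Ap$. Then $f\ge0$, and
$$S'=S-p=\{x\mid Ax\in\mathbf P(f)\}$$
is within distance $2\varepsilon$ of $C_J$. With $\kappa$ as in Lemma 5.1, the set $S''=\{x\mid Ax\in\mathbf P(\kappa)\}$ satisfies
$$S'\subseteq S''\subseteq n^2S'.$$

Suppose that $j\in J$. Then $C_J$ contains the ball of radius $\eta/8$ about $r_j$. Indeed, a point $x$ of this ball has $1/4\le x_3\le3/4$, and $(x_1,x_2)/x_3$ is within distance $\eta$ of $q_j$. Since $2\varepsilon<\eta/8$, we obtain $r_j\in S'\subseteq S''$.

Suppose that $j\notin J$. The linear function
$$\lambda(x)=\langle(x_1,x_2),v_j\rangle-(1-2\eta)x_3$$
is nonpositive on $C_J$ and has norm at most $\sqrt2$. It is therefore at most $3\varepsilon$ on $S'$, and at most $3n^2\varepsilon<\eta/2$ on $S''$. As $\lambda(r_j)=\eta/2$, we obtain $r_j\notin S''$.

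Thus $J$ is determined by the signs of the $m2^n$ expressions $\kappa(X)-(Ar_j)(X)$. These are linear forms in the $n^2$ numbers $c(u,v)$ and the $3n$ entries of the first three columns of $A$. By (10), some $J$ does not occur, and the corresponding $C_J$ is the required body. □

## References

[1] A. Ben-Tal and A. Nemirovski: On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, **26** (2001), pp. 193–205.

[2] P. J. Carstensen: Complexity of some parametric integer and network programming problems. *Mathematical Programming*, **26** (1983), pp. 64–75.

[3] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh: On the approximation of submodular functions. arXiv:1304.4948, 2013.

[4] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10** (1974), pp. 227–236.

[5] S. Fiorini, T. Rothvoß, and H. R. Tiwary: Extended formulations for polygons. *Discrete & Computational Geometry*, **48** (2012), pp. 658–668.

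[6] M. X. Goemans, S. Gupta, and P. Jaillet: Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization*, Springer, 2017, pp. 212–227.

[7] S. Gupta and A. Zhu: Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.

[8] D. Hartvigsen: A strongly polynomial time algorithm for a constrained submodular optimization problem. *Discrete Applied Mathematics*, **113** (2001), pp. 183–194.

[9] V. Kolmogorov: Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, **160** (2012), pp. 416–426.

[10] K. Nagano: A strongly polynomial algorithm for line search in submodular polyhedra. Technical Report METR 2004-33, The University of Tokyo, 2004.

[11] T. Rothvoß: Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, **142** (2013), pp. 255–268.

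[12] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory (B)*, **80** (2000), pp. 346–355.

[13] D. M. Topkis: Minimizing a submodular function on a lattice. *Operations Research*, **26** (1978), pp. 305–321.
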